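# How Many Users Does a Good Slate Cost? A Gap Theorem for Finite Slate Problems and an Exponential Barrier at 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recommender shows $k$ of $n$ articles to each user, and a user's ratings may be correlated arbitrarily. For every fixed $k$, finite rating scale, reward function and feedback rule, with repeated articles allowed, we determine how good a slate can be learned from $O(n)$ users. The answer is a variant of the correlation gap that accounts for what the feedback can detect. Independent bandit algorithms with designed payoffs attain it up to any $\varepsilon$, and exceeding it by a constant takes $\Omega(n^2)$ users. Every rational exponent of at least 2 occurs for some problem. For each $\varepsilon$ and all large $k$ and $n/k$, we also construct a monotone submodular reward for which exceeding $1-1/e$ by $\varepsilon$ takes $(n/k)^{\Omega(k)}$ users, although the reward is known and every click is observed.

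## 1 Introduction

A news site has a few hours in which to learn which of the day's articles to display. It can afford to test each article on some readers, but it cannot afford to test every pair. Yet the value of a slate depends on how its articles are correlated, since two articles that please the same readers are worth little more than one.

(Kohli, Salek, and Stoddard 2013) proposed a way around this difficulty. They ran one bandit algorithm per slot and appealed to the *correlation gap* of (Agrawal et al. 2010) to bound the loss from ignoring correlations. They left open two extensions: general submodular utilities, and feedback on the slate as a whole. Their guarantee does not hold as stated (Section 3), but the question behind it is basic. How much quality must be given up in order to learn at the speed of independent bandits?

We answer this question for all finite reward functions and feedback rules at once. We then ask what a slower learner can gain.

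### 1.1 Our Contributions

**An exact threshold.** Fix $k$, a finite rating scale, a reward function and a feedback rule, and allow articles to be repeated in a slate. We define a number $\rho$ by a program that does not involve $n$. With $O(n)$ users, $k$ independent bandits earn $\rho\cdot OPT-\varepsilon$ per user (Theorem 1). Any larger ratio costs $\Omega(n^2)$ users, even with unlimited computation. More generally, every target value except one boundary value needs no users, $\Theta(n)$ users, or $\Omega(n^2)$ users (Theorem 2). The constants depend on the problem and the accuracy, and they may be large.

When the reward is an observed, concave, nondecreasing function of the number of clicks, $\rho$ is exactly its correlation gap (Corollary 1).

**No further gaps.** Every rational number of at least 2 is the exponent of $n$ in the sample complexity of some problem and target (Theorem 3).

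**An exponential barrier.** For every $\varepsilon$ and large $k$, some monotone submodular function has correlation gap within $O(\varepsilon)$ of $1-1/e$ on an $\Omega(k)$-wise independent distribution. For the corresponding reward and large $n/k$, beating $1-1/e$ by a constant takes $(n/k)^{\Omega(k)}$ users (Theorem 4). Exhaustive search is then optimal up to a constant factor in the exponent. For general submodular utilities, the usual $1-1/e$ benchmark is therefore forced by the data, even when only the users' tastes are unknown.

## 2 Previous Work

The ranked bandit algorithm of (Radlinski, Kleinberg, and Joachims 2008) and (Streeter and Golovin 2008) has $(1-1/e)$-regret $O(k\sqrt{nT\log n})$ for monotone submodular rewards with observable marginal gains. (Pasteris et al. 2024) obtain $\tilde O(\sqrt{knT})$ for a class containing abandonment, using only set-level feedback. Corollary 1 borrows their concavity argument. (Barman, Fawzi, and Fermé 2021) study the related offline ratio for concave coverage.

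Closest to our lower bounds are two results on exact optimization. (Simchowitz, Jamieson, and Recht 2016) hide a best slate using $(k-1)$-wise independent clicks, but its advantage is exponentially small in $k$. (Han, Wang, and Chen 2021) find the exact-regret exponent of $n$ when the reward is a function of a sum and feedback is set-level. We treat approximation, for arbitrary finite rewards and feedback. In Theorem 4 the hidden slate has the largest advantage that submodularity permits.

Designing payoffs for independent learners by linear programming comes from work on the price of anarchy (Gairing 2009; Nadav and Roughgarden 2010; Chandan, Paccagnan, and Marden 2019). Our Lemma 1 resembles the smoothness inequalities used there, and the linearizations of (Pedramfar and Aggarwal 2024). Turning a gap instance into a lower bound follows (Raghavendra 2008) and (Vondrák 2013). A recent preprint (arXiv:2612.50790) uses duality and a first-order hiding identity to find the optimal ratio for DR-submodular maximization. Theorems 1 and 2 assume no submodularity, and they account for the feedback rule.

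(Nemhauser and Wolsey 1978) proved the $1-1/e$ barrier for an *unknown* submodular function. Their argument does not apply to a known reward with observed clicks. We use a planted function of the kind in (Mirrokni, Schapira, and Vondrák 2008) and superpose one copy for each word of a code. Codes and families of nearly disjoint sets were used to hide structure in submodular functions by (Dobzinski and Vondrák 2012) and (Balcan and Harvey 2011).

## 3 Problem Formalization

A *slate problem* consists of a number of slots $k$, a finite rating scale $\Sigma$, a reward $U:\Sigma^k\to[0,1]$ that is not identically zero, and a feedback rule $\sigma:\Sigma^k\to\Omega$. All of these are known.

A user is a vector $X\in\Sigma^n$, drawn independently in each round from an unknown distribution $D$. The learner displays a slate $S\in[n]^k$, earns $U(X_S)$ and observes $\sigma(X_S)$. Write
$$F_D(S)=E[U(X_S)],\qquad OPT=\max_S F_D(S).$$
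Let $N(n;c,g)$ be the least number of users after which some algorithm outputs a slate of expected value at least $g$, for every $D$ with $OPT\ge c$.

Abandonment is the case $\Sigma=\{0,1\}$, $U(x)=\max_jx_j$. The rule $\sigma$ may report all clicks, the first click, or only whether there was a click. Here a repeated article simply wastes a slot.

**The correlation gap.** For a law $\nu$ on $\Sigma^k$, let $\nu^{\mathcal I}$ be the product of its marginals. We call $\inf_\nu E_{\nu^{\mathcal I}}U/E_\nu U$ the correlation gap of $U$. It is at least $1-1/e$ for monotone submodular $U$ (Agrawal et al. 2010).

This limits how much correlation can help a slate, but not how much it can hurt. Let one user type, of probability $2/(k+1)$, like exactly $k$ articles. Let each of $k-1$ other types, of probability $1/(k+1)$, like one private article. Then $OPT=1$, while the $k$ most clicked articles have value $2/(k+1)$. The algorithm of (Kohli, Salek, and Stoddard 2013) always has one of these articles available in each slot, so the usual UCB1 argument shows that it displays the others $O(\log T)$ times. Its stated guarantee therefore fails for $k\ge3$.

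**Disguises.** The following variant of the correlation gap is the one that governs learning. A *profile* is a list $q=(q_1,\dots,q_k)$ of distributions on $\Sigma$. Given $q$, draw independent ratings $Y_{j,r}\sim q_j$ for $j,r\in[k]$. A *template* is a map $\tau:[k]\to[k]^2$, and it produces the vector $Y_\tau=(Y_{\tau(1)},\dots,Y_{\tau(k)})$. Let $\mathcal T$ be the set of templates. For $x\in\Sigma^k$, $j\in[k]$ and $\omega\in\Omega$, define
$$V_\tau(q)=E[U(Y_\tau)],$$
$$\Delta_{\tau,j,\omega}(x,q)=\Pr[\sigma(Y_\tau)=\omega\text{ when }Y_{j,1}\text{ is replaced by }x_j]-\Pr[\sigma(Y_\tau)=\omega].$$
Both are polynomials in $q$.

A *disguise* is a joint law $\mu$ of $(x,q)$ with $E_\mu\Delta_{\tau,j,\omega}=0$ for all $\tau,j,\omega$. Think of $x$ as the ratings of a secret slate, and of $q_j$ as the ratings of decoys for its $j$-th article. The condition says that a single secret article among decoys is undetectable. Put
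$$\mathrm{sec}(\mu)=E_\mu U(x),\qquad \mathrm{dec}(\mu)=\max_\tau E_\mu V_\tau(q).$$
With $\mu$ ranging over disguises, and for $0\le c\le\max U$ and $\alpha\ge0$, define
$$\rho=\inf_{\mathrm{sec}(\mu)>0}\frac{\mathrm{dec}(\mu)}{\mathrm{sec}(\mu)},\qquad g^*(c)=\min_{\mathrm{sec}(\mu)\ge c}\mathrm{dec}(\mu),\qquad \beta(\alpha)=\max_\mu\,[\alpha\,\mathrm{sec}(\mu)-\mathrm{dec}(\mu)].$$

Any law $\nu$ gives a disguise: draw $x\sim\nu$ and let $q$ be its list of marginals. The disguises form a weakly compact convex set, on which sec is linear, dec is convex, and both are continuous. Hence the minimum and maximum are attained, $\beta(\rho)\le0$, and by the minimax theorem
$$g^*(c)=\sup_{\alpha\ge0}\,[\alpha c-\beta(\alpha)].\tag{1}$$
By Carathéodory's theorem, it suffices to consider disguises whose support size is bounded in terms of the problem. So these quantities are values of finite semialgebraic programs.

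## 4 The Online Problem

### 4.1 Independent Bandit Approach

We first obtain a table of payoffs, and then give it to $k$ bandit algorithms.

**Lemma 1.** *For all $\alpha\ge0$ and $\varepsilon>0$ there are a distribution $\lambda$ on $\mathcal T$ and real numbers $\theta_{\tau,j,\omega}$ such that, for all $x$ and $q$,*
$$\alpha U(x)\le\beta(\alpha)+\frac\varepsilon2+\sum_\tau\lambda_\tau V_\tau(q)+\sum_{\tau,j,\omega}\theta_{\tau,j,\omega}\Delta_{\tau,j,\omega}(x,q).\tag{2}$$

*Proof.* For $K>0$, let $\beta_K$ be the maximum, over *all* laws $\mu$ of $(x,q)$, of
$$\alpha\,\mathrm{sec}(\mu)-\mathrm{dec}(\mu)-K\sum_{\tau,j,\omega}|E_\mu\Delta_{\tau,j,\omega}|.$$
Since $\beta_K\ge\beta(\alpha)$, the sum is $O(1/K)$ at a maximizer. Every weak limit point of maximizers, as $K\to\infty$, is therefore a disguise, and $\beta_K\to\beta(\alpha)$. Fix $K$ with $\beta_K\le\beta(\alpha)+\varepsilon/2$.

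The displayed expression is the minimum of
$$E_\mu\Big[\alpha U(x)-\sum\lambda_\tau V_\tau(q)-\sum\theta_{\tau,j,\omega}\Delta_{\tau,j,\omega}(x,q)\Big]$$
over distributions $\lambda$ and tables with $|\theta_{\tau,j,\omega}|\le K$. By the minimax theorem, one pair $(\lambda,\theta)$ makes this at most $\beta_K$ for every $\mu$. Point masses give (2). □

We use the following fact (Audibert and Bubeck 2010). For $n$ arms and payoffs in $[-B,B]$, some bandit algorithm has expected regret $O(B\sqrt{nT})$ against each fixed arm. The payoffs may depend on the past and on randomness independent of the current draw.

**Algorithm 1** Independent bandits with designed payoffs, $\gamma=\varepsilon/2$

> MAB$_j$: a bandit algorithm over the $n$ articles, for $j=1,\dots,k$
>
> **for** $t=1,\dots,T$ **do**
>
> 1. For each $j$, draw $I_{j,1},\dots,I_{j,k}$ independently from the current distribution $p_j$ of MAB$_j$. The arm played by MAB$_j$ is $I_{j,1}$.
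> 2. With probability $\gamma$, *explore* by drawing $\tau$ uniformly from $\mathcal T$. Otherwise draw $\tau\sim\lambda$.
> 3. Display $(I_{\tau(1)},\dots,I_{\tau(k)})$ and observe $\omega$.
> 4. Pay MAB$_j$ the amount $(|\mathcal T|/\gamma)\,\theta_{\tau,j,\omega}$ if exploring, and $0$ otherwise.

**Theorem 1.** *Fix a slate problem, $\alpha\ge0$ and $\varepsilon\in(0,1)$. There is a constant $C$, independent of $n$ and $T$, such that for every fixed sequence of users Algorithm 1 satisfies*
$$E\sum_{t=1}^TU(X^t_{S^t})\ge\alpha\max_S\sum_{t=1}^TU(X^t_S)-(\beta(\alpha)+\varepsilon)T-C\sqrt{nT}.$$

*Proof.* Fix a slate $S$ and condition on the past at round $t$. Let $q^t_j$ be the law of $X^t_I$ for $I\sim p_j$. The ratings of the drawn articles are distributed as the array $(Y_{j,r})$ for the profile $q^t$. The expected reward in this round is thus at least $\sum_\tau\lambda_\tau V_\tau(q^t)-\gamma$.

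Let $z_j(i)$ be the payoff that MAB$_j$ would receive if $I_{j,1}$ were $i$ and all other random choices were unchanged. The vector $z_j$ is independent of $I_{j,1}$ and is bounded by a constant. By the definition of $\Delta$,
$$E[z_j(S_j)-z_j(I_{j,1})]=\sum_{\tau,\omega}\theta_{\tau,j,\omega}\Delta_{\tau,j,\omega}(X^t_S,q^t).$$
Apply (2) to $(X^t_S,q^t)$, sum over $t$ and take expectations. The last term of (2) becomes the sum of the regrets of the $k$ bandits against the arms $S_1,\dots,S_k$. This sum is at most $C\sqrt{nT}$. □

The algorithm never forms the profile $q^t$, which appears only in the analysis.

### 4.2 Limits of Any Approach

All our lower bounds use the same coupling.

**Lemma 2.** *Let $Z$ be a random secret, and let $D_Z$ and $D_0$ be user distributions. Suppose that, for every fixed slate $S$:*

- *the feedback laws of $S$ under $D_Z$ and $D_0$ differ with probability at most $\xi$ over $Z$;*
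- *$F_{D_Z}(S)>v$ with probability at most $\xi'$, where $v\ge0$.*

*Then for every algorithm using $T$ users, there is a value of $Z$ for which its output has expected value at most $v+\xi'+T\xi$.*

*Proof.* Couple the runs on $D_Z$ and $D_0$ so that they agree until a slate with different feedback laws is displayed. The run on $D_0$ is independent of $Z$. It displays such a slate with probability at most $T\xi$, and its output has $F_{D_Z}>v$ with probability at most $\xi'$. Average over $Z$. □

The same bound applies to the reward of an online algorithm in round $T+1$. To describe what is possible with no data, let
$$g_0=\max_\lambda\ \min_{q_1}\ \sum_\tau\lambda_\tau V_\tau(q_1,\dots,q_1),$$
where $q_1$ ranges over distributions on $\Sigma$.

**Theorem 2.** *Fix a slate problem, $0\le c\le\max U$ and $g$. As $n\to\infty$,*
$$N(n;c,g)=\begin{cases}0&\text{if } g\le g_0,\\ \Theta(n)&\text{if } g_0<g<g^*(c),\\ \Omega(n^2)&\text{if } g>g^*(c).\end{cases}$$
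*Moreover, for every $\varepsilon>0$, expected value $\rho\cdot OPT-\varepsilon$ is attainable with $O(n)$ users. For every $\rho'>\rho$ there is $\varepsilon>0$ such that attaining $\rho'\cdot OPT-\varepsilon$ requires $\Omega(n^2)$ users.*

*Proof.* Filling a template $\tau\sim\lambda$ with independent uniform articles earns at least $g_0$ for every user, if $\lambda$ attains the maximum defining $g_0$.

If $g<g^*(c)$, use (1) to choose $\alpha$ and $\varepsilon$ with $\alpha c-\beta(\alpha)-2\varepsilon\ge g$. Run Algorithm 1 on $\lceil C^2n/\varepsilon^2\rceil$ users and output the slate of a uniformly random round. Theorem 1 shows that its expected value is at least $g$. Taking $\alpha=\rho$ proves the positive claim about $\rho$.

For the lower bounds, split the articles into $k$ groups of size at least $M=\lfloor n/k\rfloor$. The secret $Z$ consists of one uniformly random article from each group. The other articles are decoys. Under $D_0$, every article is rated as a decoy.

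*The linear bound.* By the minimax theorem, there is a law of $q_1$ with $E\,V_\tau(q_1,\dots,q_1)\le g_0$ for every $\tau$. Each user draws $q_1$ from this law and rates the decoys independently from $q_1$. The secret slate always receives ratings that maximize $U$, so $OPT\ge c$. A slate with no secret article has value at most $g_0$, and it has the same feedback law as under $D_0$. Lemma 2 applies with $\xi=\xi'=k/M$. Hence $g>g_0$ requires $\Omega(n)$ users.

*The quadratic bound.* Let $\mu$ be any disguise. Each user draws $(x,q)\sim\mu$, gives rating $x_j$ to the secret article of group $j$, and rates the decoys of group $j$ independently from $q_j$. Then $OPT\ge\mathrm{sec}(\mu)$.

A slate of decoys has ratings $Y_\tau$ for some template $\tau$, so its value is at most $\mathrm{dec}(\mu)$. Suppose a slate contains exactly one secret article, possibly repeated, and that this article is from group $j$. Its ratings are then $Y_\tau$ with $Y_{j,1}$ replaced by $x_j$, for a suitable $\tau$. Since $\mu$ is a disguise, the feedback law is the same as under $D_0$.

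A fixed slate contains two different secret articles with probability at most $\binom k2/M^2$. By Lemma 2, the output has expected value at most
$$\mathrm{dec}(\mu)+\frac kM+\frac{T\binom k2}{M^2}.$$
Choosing $\mu$ to attain $g^*(c)$ gives the third case. For the last claim, choose $\mu$ with $\mathrm{dec}(\mu)<\rho'\,\mathrm{sec}(\mu)$, and let $\varepsilon$ be half the difference. □

### 4.3 Rewards That Count Clicks

**Corollary 1.** *Let $\Sigma=\{0,1\}$ and $U(x)=\varphi(\sum_jx_j)$, where $\varphi$ is concave and nondecreasing with $\varphi(0)=0<\varphi(1)$. If the feedback determines the reward, then*
$$\rho=\min_{1\le m\le k}\frac{E\,\varphi(\mathrm{Bin}(k,m/k))}{\varphi(m)},$$
*and this is the correlation gap of $U$. For abandonment, $\rho=1-(1-1/k)^k$, whether the learner sees all clicks, the first click, or only the reward.*

*Proof.* Call the minimum $\kappa$, and let $\Phi(u)=E\,\varphi(\mathrm{Bin}(k,u))$. This function is concave.

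Take any disguise. Let $\bar x$ be the mean of the $x_j$, and $\bar q$ the mean of the probabilities $q_j(1)$. Consider the random template $\tau(i)=(J_i,i)$, where the $J_i$ are independent and uniform. Given $(x,q)$, its expected reward is $\Phi(\bar q)$. Replacing the first slot's rating by $x_{J_1}$ changes this by $(\bar x-\bar q)\Phi'(\bar q)/k$. The reward is a function of the feedback, so this change has mean zero. By concavity,
$$\kappa\,\mathrm{sec}(\mu)\le E\,\Phi(\bar x)\le E[\Phi(\bar q)+(\bar x-\bar q)\Phi'(\bar q)]=E\,\Phi(\bar q)\le\mathrm{dec}(\mu).$$

Conversely, let $x$ be uniform among vectors with $m$ ones, and let every $q_j$ be Bernoulli$(m/k)$. By Jensen's inequality, replacing a repeated draw by independent draws cannot lower the expected reward. So $\mathrm{dec}(\mu)=\Phi(m/k)$, while $\mathrm{sec}(\mu)=\varphi(m)$. Thus $\rho=\kappa$.

The same law of $x$ shows that the correlation gap is at most $\kappa$. Among sums of $k$ independent bits with a given mean, the binomial minimizes the expectation of a concave function (Hoeffding 1956). Hence $E_{\nu^{\mathcal I}}U\ge\Phi(E_\nu\bar x)\ge E_\nu\Phi(\bar x)\ge\kappa E_\nu U$ for every $\nu$. □

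## 5 Beyond the Linear Regime

### 5.1 Every Rational Exponent Occurs

Theorem 2 might suggest a staircase of integer exponents, with pairs of articles giving $n^2$, triples giving $n^3$, and so on. This is false.

**Theorem 3.** *For all positive integers $a\ge2b$, there is a slate problem with $k=a$ and all displayed ratings observed, such that for every $g\in(1/2,1)$,*
$$\Omega(n^{a/b})\le N(n;1,g)\le O(n^{a/b}\log^3n).$$

*Proof.* Index both the slots and $a$ *attributes* by $\mathbb Z_a$. Slot $j$ reports on attributes $j,\dots,j+b-1$. A rating consists of a name in $\mathbb Z_a$ and $b$ bits. The reward is 1 if the following conditions hold, and 0 otherwise:

- the rating in each slot $j$ has name $j$;
- all slots reporting on an attribute give it the same bit;
- the $a$ attribute bits have even sum.

*Lower bound.* Let $M=\lfloor(n/a)^{1/b}\rfloor$. An article specifies a name $j$ and a value in $[M]$ for each attribute of slot $j$. Any leftover articles are copies of one of these. A user holds one bit for every attribute–value pair, and rates an article by its name and its $b$ corresponding bits.

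Under $D_0$ these bits are independent and uniform. The secret picks a uniform value for each attribute, and $D_Z$ conditions the $a$ secret bits to have even sum. Thus $OPT=1$.

Unless a slate involves all $a$ secret pairs, its bits are distributed as under $D_0$, and its value is at most $1/2$. A fixed slate involves all of them with probability at most $(a/M)^a$. Lemma 2 gives $T=\Omega(M^a)$.

*Upper bound.* Fix a small $\varepsilon>0$. Put $L=\lceil\ln(nb)/\varepsilon\rceil$ and $\eta=\varepsilon/L$. Each of the $b$ bit positions of each article defines a function of the user. The distance between two of these $nb$ functions is the probability that they differ.

Display every pair of articles to $O(\eta^{-2}\log n)$ users. With probability at least $1-\varepsilon$, this estimates all distances and all name probabilities within $\eta$. Assume that it does. Call article $i$ *admissible* for slot $j$ if its estimated probability of having name $j$ is at least $1-\eta$.

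Cluster the functions as in (Calinescu, Karloff, and Rabani 2001). Choose $r$ uniformly from $\{\eta,3\eta,\dots,(2L-1)\eta\}$, and order the functions uniformly at random. Assign each function to the first function at estimated distance at most $r$ from it. Every cluster has true diameter at most $4L\eta=4\varepsilon$.

Fix a slate $S^*$ of value 1. Its articles are admissible, and its $b$ functions for any one attribute are almost surely equal. Let $B(u)$ be the set of functions within true distance $u$ of them. If the first member of $B(r+\eta)$ lies in $B(r-\eta)$, all $b$ functions are assigned to it. This fails with probability
$$\frac1L\sum_{l=1}^L\left(1-\frac{|B(2(l-1)\eta)|}{|B(2l\eta)|}\right)\le\frac1L\sum_{l=1}^L\ln\frac{|B(2l\eta)|}{|B(2(l-1)\eta)|}\le\varepsilon.$$
So with probability at least $1-a\varepsilon$, the slate $S^*$ determines a single cluster for each attribute.

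Let $J$ be the set of maps from attributes to clusters whose restriction to each slot is realized by an article admissible for that slot. Each slot has at most $n$ possible restrictions, and each attribute belongs to $b$ slots. Shearer's product inequality (Chung et al. 1986) gives $|J|^b\le n^a$.

For each member of $J$, choose one admissible slate that realizes it. The slate chosen for the map of $S^*$ has the same ratings as $S^*$ with probability at least $1-a(2\eta+4b\varepsilon)$. Test every chosen slate on $O(\varepsilon^{-2}\log n)$ users and output the best. Its expected value is $1-O(ab\varepsilon)$, which exceeds $g$ for small $\varepsilon$. The total number of users is $O(n^2\log^3n+n^{a/b}\log n)$. □

### 5.2 Submodular Rewards

Give each article a known topic in $[k]$. Let the reward be $h(A)$, where $A$ is the set of topics of the clicked articles and $h$ is a known monotone submodular function. This is a slate problem in which a rating is either the article's topic or "no click". All clicks are observed.

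The ranked bandit algorithm reaches $(1-1/e)OPT-\varepsilon$ with $O(k^2n\log n/\varepsilon^2)$ users. Testing every slate reaches $OPT-\varepsilon$ with $\binom nk\,\mathrm{poly}(k,\log n,1/\varepsilon)$ users. For some $h$, any constant improvement on the first guarantee costs a fixed power of the second sample size.

**Theorem 4.** *For every $\varepsilon>0$ there are $\delta>0$ and $k_0$ with the following property. For every $k\ge k_0$, there are a monotone submodular $h:2^{[k]}\to[0,1]$ with $h(\emptyset)=0$ and a law $\nu$ on subsets of $[k]$ such that:*

*(a) The membership indicators of $\nu$ are $\lfloor\delta k\rfloor$-wise independent, and*
$$E_\nu h\ge1-\varepsilon,\qquad E_{\nu^{\mathcal I}}h\le1-1/e+\varepsilon.$$

*(b) Suppose every topic has at least $M\ge e/\delta$ articles. For every algorithm using $T$ users, there is a distribution with $OPT\ge1-\varepsilon$ on which its output has expected value at most*
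$$1-\frac1e+\varepsilon+(T+1)\left(\frac e{\delta M}\right)^{\delta k}.$$

*Proof.* Put $\eta=\min(\varepsilon/4,1/10)$, $R=1+\ln(1/\eta)$ and $L=\lceil2R/\eta\rceil$. Let $p$ be a prime that is sufficiently large in terms of $\eta$, and then let $k$ be sufficiently large. Constants in $O(\cdot)$ depend only on $\eta$. Write $K=k/p$.

*Step 1: the code.* Let $d=\lfloor k/(2p^4\ln p)\rfloor$, and choose $v_1,\dots,v_k$ independently and uniformly in $\mathbb F_p^d$. For $u\in\mathbb F_p^d$, let $C(u)=\{j:\langle u,v_j\rangle=0\}$.

If $u\ne0$, then $|C(u)|$ is Bin$(k,1/p)$. If $u,u'$ are linearly independent, then $|C(u)\cap C(u')|$ is Bin$(k,1/p^2)$. By Hoeffding's inequality, a deviation of $k/p^2$ in a given direction has probability at most $e^{-2k/p^4}$. Also $p^{2d}\le e^{k/p^4}$. With probability $1-o(1)$, the family $\mathcal C=\{C(u):u\ne0\}$ therefore satisfies
$$(1-1/p)K\le|C|\le(1+1/p)K,\qquad|C\cap C'|\le2K/p\quad(C\ne C').\tag{3}$$

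Choose $\delta\in(0,1)$ with $\delta\ln(ep/\delta)\le1/(4p^4)$. There are at most $(ep/\delta)^{\delta k}$ nontrivial linear combinations of at most $\delta k$ of the $v_j$. Each vanishes with probability $p^{-d}\le pe^{-k/(2p^4)}$, so with probability $1-o(1)$ none vanishes.

Fix vectors with both properties, and let $\nu$ be the law of $C(u)$ for uniform $u$. Its indicators are $\lfloor\delta k\rfloor$-wise independent, each with mean $1/p$.

*Step 2: the function.* For $z\in[0,1]^k$, define
$$s=\frac1K\sum_jz_j,\qquad a_C=\frac1K\sum_{j\in C}z_j,\qquad a_{CC'}=\frac1K\sum_{j\in C\cap C'}z_j\le\frac2p.$$
Call $C$ *active* if $a_C>\eta$. When $s\le R$, fewer than $L$ sets are active. Otherwise, inclusion–exclusion on $L$ of them would give $s>L\eta-L^2/p\ge R$.

For $t\in[0,1]$, let
$$\psi(t)=-\frac{\ln(1-(1-\eta)t)}{1-\eta}-t.$$
Then $\psi(0)=\psi'(0)=0$ and $\psi''=(1-\eta)(1+\psi')^2$. Comparing power series gives $\psi(t)\le\chi(t):=-\ln(1-t)-t$ for $t<1$.

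Put $B(a)=\psi(\max(a-2\eta,0))$. Fix a smooth function $w$ with values in $[0,1]$ that is 0 on $[0,\eta]$ and 1 on $[2\eta,\infty)$. Define
$$\Lambda(z)=s+\sum_{C\in\mathcal C}B(a_C)-\frac12\sum_{\{C,C'\}}w(a_C)w(a_{C'})\,a_{CC'}^2,$$
where the last sum is over unordered pairs of distinct members of $\mathcal C$. Only active sets contribute to the sums. The first sum is a bonus for matching a codeword. The second has negligible value, but it restores submodularity where codewords overlap. Finally, set
$$h(A)=\begin{cases}\min\{1-e^{-\Lambda(\mathbf 1_A)},\,1-\eta\}&\text{if }|A|\le RK,\\1-\eta&\text{otherwise.}\end{cases}$$

*Step 3: submodularity.* Work in the region $s\le R$, and write $\partial_i=K\,\partial/\partial z_i$. Since there are fewer than $L$ active sets and $a_{CC'}\le2/p$,
$$\partial_i\Lambda=1+\sum_{C\ni i}B'(a_C)+O(1/p),$$
$$\partial_j\partial_i\Lambda=\sum_{C\ni i,j}B''(a_C)-\sum_{\{C,C'\}:\ i,j\in C\cap C'}w(a_C)w(a_{C'})+O(1/p).$$
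On any segment in direction $j$, the function $\partial_i\Lambda$ is continuous and the second formula holds at all but finitely many points.

Suppose that exactly $m$ sets contain both $i$ and $j$ and have $a_C>2\eta$. Let $G$ be the sum of their values $B'(a_C)$. If $m\ge1$, then
$$\sum_{C\ni i,j}B''(a_C)\le(1-\eta)\big[(1+G)^2+m-1\big],$$
while the subtracted sum is at least $\binom m2\ge m-1$. Thus, for every $m\ge0$ and large $p$,
$$\partial_j\partial_i\Lambda\le(1-\eta)(1+G)^2+O(1/p)\le(1+G-O(1/p))^2\le\partial_i\Lambda\,\partial_j\Lambda.$$
Also $\partial_i\Lambda>0$. So $1-e^{-\Lambda}$ is increasing in this region, and its partial derivatives are nonincreasing. On sets of size at most $RK$ it is monotone and submodular, and truncation at $1-\eta$ preserves both properties.

In this region $\Lambda\ge s-1/2$, so $h(A)=1-\eta$ whenever $|A|\ge(R-\frac12)K$. Now take $A\subseteq A'$ and $j\notin A'$. If $|A'|\ge(R-\frac12)K$, the marginal gain of $j$ at $A'$ is zero, and its gain at $A$ is nonnegative. Otherwise $A'\cup\{j\}$ lies in the region, because $K\ge2$. Hence $h$ is monotone and submodular on all of $2^{[k]}$.

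*Step 4: codewords are valuable.* At $z=\mathbf 1_C$, only $C$ is active and $s=a_C\ge1-\eta$. With $t=a_C-2\eta\ge1-3\eta$,
$$\Lambda\ge t+\psi(t)\ge-\ln(1-(1-\eta)t)\ge-\ln(4\eta).$$
So $h(C)\ge1-4\eta$. Also $h(C(0))=h([k])=1-\eta$. Therefore $E_\nu h\ge1-\varepsilon$.

*Step 5: independent clicks are not.* Consider a slate with $n_j$ distinct articles of topic $j$, where $\sum_jn_j\le k$. Suppose they are clicked independently with probability $1/p$. Topic $j$ then belongs to $A$ independently with probability $\pi_j=1-(1-1/p)^{n_j}$, and $s(\pi)\le1$.

Since $|\mathcal C|\le e^{k/(2p^4)}$, Hoeffding's inequality shows that with probability $1-o(1)$,
$$s(\mathbf 1_A)\le s(\pi)+1/p,\qquad a_C(\mathbf 1_A)\le a_C(\pi)+1/p\quad\text{for all }C\in\mathcal C.$$
Fix such an $A$. For each $C$ active at $\mathbf 1_A$, let $C^\circ$ be $C$ with all other active sets removed. These sets are disjoint. Put
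$$u_C=\frac{1}{(1+1/p)K}\sum_{j\in C^\circ}\pi_j<1.$$
By (3), $a_C(\mathbf 1_A)\le u_C+(2L+2)/p\le u_C+2\eta$. The weights in $u_C$ sum to at most 1, and $\chi$ is convex with $\chi(0)=0$. Hence
$$B(a_C(\mathbf 1_A))\le\chi(u_C)\le\frac1K\sum_{j\in C^\circ}\chi(\pi_j).$$
Summing over the active sets gives
$$\Lambda(\mathbf 1_A)\le\frac1p+\frac1K\sum_j\big(\pi_j+\chi(\pi_j)\big)=\frac1p+\frac1K\sum_jn_j\ln\frac p{p-1}\le1+\frac3p.$$
Thus $E\,h(A)\le1-1/e+3/p+o(1)\le1-1/e+\varepsilon$, uniformly over slates. The case $n_1=\dots=n_k=1$ completes (a).

*Step 6: hiding.* Choose one secret article uniformly from each topic. A user draws a set from $\nu$ and clicks the secret articles of those topics. Every other article is clicked independently with probability $1/p$. Under $D_0$, all articles are clicked in this independent way. By Step 4, $OPT\ge1-\varepsilon$.

Let $r=\lfloor\delta k\rfloor$. If a slate contains at most $r$ secret articles, its distinct articles are clicked independently with probability $1/p$. Its feedback law is then the same as under $D_0$, and Step 5 bounds its value. A fixed slate contains more than $r$ secret articles with probability at most
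$$\binom k{r+1}M^{-(r+1)}\le\left(\frac e{\delta M}\right)^{\delta k}.$$
Lemma 2 gives (b). □

## 6 Conclusion

For every fixed finite slate problem, independent bandits with suitable payoffs achieve, up to any $\varepsilon$, the best worst-case guarantee available from $o(n^2)$ users. The loss is measured by disguises, and it equals the correlation gap for observed concave click counts. Past that threshold, the cost can be any rational power $n^{a/b}$ with $a/b\ge2$, up to logarithmic factors. For some known submodular rewards, passing $1-1/e$ costs $(n/k)^{\Theta(k)}$ users.

We have not classified the boundary target $g=g^*(c)$, and we have not bounded the constant in Theorem 1 as a function of $k$. Theorem 4 does not cover abandonment. There, approximate inclusion–exclusion (Linial and Nisan 1990) reaches any fixed additive error with $n^{O(\sqrt k)}$ users, and we do not know whether a number polynomial in $n$ and $k$ suffices.

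## References

Agrawal, S.; Ding, Y.; Saberi, A.; and Ye, Y. 2010. Correlation robust stochastic optimization. In *SODA*.

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint.

Audibert, J.-Y., and Bubeck, S. 2010. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research* 11.

Balcan, M.-F., and Harvey, N. 2011. Learning submodular functions. In *STOC*.

Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. In *STACS*.

Calinescu, G.; Karloff, H.; and Rabani, Y. 2001. Approximation algorithms for the 0-extension problem. In *SODA*.

Chandan, R.; Paccagnan, D.; and Marden, J. 2019. When smoothness is not enough: Toward exact quantification and optimization of the price of anarchy. In *CDC*.

Chung, F.; Graham, R.; Frankl, P.; and Shearer, J. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43.

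Dobzinski, S., and Vondrák, J. 2012. From query complexity to computational complexity. In *STOC*.

Gairing, M. 2009. Covering games: Approximation through non-cooperation. In *WINE*.

Han, Y.; Wang, Y.; and Chen, X. 2021. Adversarial combinatorial bandits with general non-linear reward functions. In *ICML*.

Hoeffding, W. 1956. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27.

Kohli, P.; Salek, M.; and Stoddard, G. 2013. A fast bandit algorithm for recommendations to users with heterogeneous tastes. In *AAAI*.

Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10.

Mirrokni, V.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*.

Nadav, U., and Roughgarden, T. 2010. The limits of smoothness: A primal-dual framework for price of anarchy bounds. In *WINE*.

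Nemhauser, G., and Wolsey, L. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3.

Pasteris, S.; Rumi, A.; Vitale, F.; and Cesa-Bianchi, N. 2024. Sum-max submodular bandits. In *AISTATS*.

Pedramfar, M., and Aggarwal, V. 2024. From linear to linearizable optimization. In *NeurIPS*.

Radlinski, F.; Kleinberg, R.; and Joachims, T. 2008. Learning diverse rankings with multi-armed bandits. In *ICML*.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *STOC*.

Simchowitz, M.; Jamieson, K.; and Recht, B. 2016. Best-of-K bandits. In *COLT*.

Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. In *NIPS*.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42.
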